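\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\V{\mathcal{V}}
\def\eps{\varepsilon}
\DeclareMathOperator{\br}{br}
\DeclareMathOperator*{\Res}{Res}

\title{Conjugacy and Bounded Posterior Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify nonparametric Bayesian models whose posteriors have interactions of bounded order, and those which are conjugate. The parameter is a real-valued stochastic process with positive analytic marginal densities, and each coordinate can be observed repeatedly through a regular likelihood. Neither the prior nor the likelihood is assumed to be of exponential type. Suppose the prior does not split into independent parts. Then the interactions in all posterior marginals have bounded order in exactly two cases: the model is Gaussian process regression, up to a change of variable in each coordinate; or the prior is Markov on graphs of bounded branching, such as chains. The posterior marginals remain in finite-dimensional exponential families in the first case only. This proves a precise form of a characterization of conjugacy suggested by Orbanz, and identifies its exceptions. For random probability measures, the same argument leaves the Dirichlet process as the only conjugate prior.
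\end{abstract}

\section{Introduction}

Few priors on infinite-dimensional spaces are known to be conjugate, and the known ones are of two kinds. Gamma processes, beta processes and P\'olya trees, including the Dirichlet process, are assembled from independent components. Gaussian processes permit almost arbitrary dependence, but are paired with Gaussian noise. It is natural to ask whether a third kind exists. Is there a dependent prior which does for counts or binary responses what the Gaussian process does for regression? Is there a model whose posteriors are described by three-way or four-way interactions, as Gaussian posteriors are by pairwise ones?

Orbanz \cite{Orbanz:2010} provided a framework for such questions by representing a nonparametric model as a projective limit of finite-dimensional Bayesian models. He ends with a heuristic proposal, modeled on the Pitman--Koopman theorem \cite[Sec.~8.2]{Orbanz:2010}. When data accumulate at finitely many coordinates, the interactions in a conjugate posterior stay bounded in complexity, and this property might characterize conjugacy. The meaning of ``bounded'' is left open there.

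We read it literally: there is a number $k$ such that every marginal log-density of every posterior is a sum of functions of at most $k$ coordinates. These functions are arbitrary, and may change with the marginal and with the data. We show that this condition forces both the prior and the likelihood to be Gaussian, unless the dependence in the prior is essentially one-dimensional.

\subsection{Summary of Results}

All results hold under the regularity conditions of Sec.~\ref{sec:assumptions}. A prior decomposes into independent, \emph{irreducible} parts, which can be studied separately. Its \emph{branching number} $\beta$ is the supremum of the number of neighbors of a connected set in the conditional independence graphs of its marginals. Markov chains have $\beta\le2$, whereas lattice fields and dependent exchangeable sequences have $\beta=\infty$. For an irreducible prior, we prove:
\begin{enumerate}
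\item[(1)] Posterior interactions have bounded order if and only if the model is a Gaussian regression model or $\beta<\infty$. A non-Gaussian model of order $k$ satisfies $\beta<\beta_k$, for a constant $\beta_k$ depending on $k$ alone (Theorem~\ref{thm:bounded}).
\end{enumerate}
For $\beta=\infty$, the order of interaction is therefore either two or infinite. The next result assumes no bound on the order, and applies already to two coordinates.
\begin{enumerate}
\item[(2)] Each posterior marginal stays in a finite-dimensional exponential family, whatever the data, if and only if the model is a Gaussian regression model (Theorem~\ref{thm:conjugate}).
\end{enumerate}
The proposed characterization thus holds whenever $\beta=\infty$, and fails exactly for the non-Gaussian models with $\beta<\infty$ (Corollary~\ref{cor:equivalence}). In particular, no dependent prior is conjugate to Bernoulli or Poisson observations. The proof of (2) also applies to projective systems indexed by partitions.
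\begin{enumerate}
\item[(3)] A random probability measure whose posterior marginals stay in finite-dimensional exponential families is a Dirichlet process (Theorem~\ref{thm:dirichlet}).
\end{enumerate}

\subsection{Related Work}

In parametric models, Diaconis and Ylvisaker \cite{DY} characterize the conjugate priors of a given exponential family, and Orbanz \cite{Orbanz:2009} shows that closed-form updates require an exponential family likelihood. Broderick, Wilson and Jordan \cite{BWJ} construct conjugate nonparametric models systematically from completely random measures, where independence is built in. Shalizi and Rinaldo \cite{SR} determine when exponential families are projective with the same natural parameter in all dimensions. In our problem, the parameters and the statistics themselves may change under marginalization.

The closest precedent for result (2) is the theory of finite-dimensional filters for a Markov signal. Ferrante and Runggaldier \cite{FR} show that the distributions involved must be of exponential type, and Runggaldier and Spizzichino \cite{RS} construct such filters beyond the Gaussian case. The observation scheme is fixed in that theory. We let the number of observations at each coordinate vary, and this is the source of the rigidity found below. Skew-normal priors for probit data \cite{Durante,BAP} are closed under sampling, but their latent dimension grows with the sample. Theorem~\ref{thm:conjugate} shows that no exponential family of fixed dimension can take their place. Recently, Lee, Lee, Oh and Kim \cite{LLOK} characterized Gaussian process priors by a factorization of the posterior together with a linear form of the conditional mean. They assume Gaussian noise; here, the Gaussian form of the likelihood and the linearity are conclusions. Concerning (3), the Dirichlet process has been characterized by independence properties \cite{Doksum}, and by conjugacy within the class of homogeneous normalized completely random measures \cite{JLP}. We derive the independence properties from conjugacy, and do not restrict the prior to such a class.

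Several ingredients of the proofs are borrowed. The squared gradient which creates interactions in Lemma~\ref{lem:create} is familiar from Polchinski's renormalization equation \cite{Polchinski}. The count of zeros on the Riemann sphere in Lemma~\ref{lem:site} is suggested by the projective treatment of variance functions by Letac and Mora \cite{LM}. Densities with normal conditionals, which appear at the end of both main proofs, are studied in \cite{ACS}.

\subsection{Outline}

Sec.~\ref{sec:marginal} describes the effect of observing a coordinate and then integrating it out. Bounded interactions are treated in Sec.~\ref{sec:bounded} and conjugacy in Sec.~\ref{sec:conjugacy}. Sec.~\ref{sec:examples} contains the application to the Dirichlet process and several regression examples. Appendix~\ref{app:laplace} collects the facts on Laplace expansions used throughout, and Appendix~\ref{app:proof} proves the main step of Theorem~\ref{thm:conjugate}.

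\subsection{Notation and Assumptions}
\label{sec:assumptions}

Let $T$ be a finite or countable set of \emph{sites}; $I,J$ denote finite subsets. The parameter is a process $\Theta=(\Theta_t)_{t\in T}$, where $\Theta_t$ takes values in an open interval $U_t$. An observation at $t$ has density $f_t(x|\theta_t)$ on an arbitrary sample space. Observations are conditionally independent given $\Theta$, and each site may be observed any number of times. This is the censored sampling scheme of \cite[Sec.~4.4]{Orbanz:2010} with one-point index sets; Corollary~\ref{cor:censored} adds larger ones. For a finite, possibly empty, data set $\mathbf{x}$, let $p_I(\,\cdot\,|\mathbf{x})$ be the posterior density of $\Theta_I$ on $U_I=\prod_{t\in I}U_t$. \emph{Analytic} means real-analytic.

Let $\Lambda_t$ be the set of finite products of functions $f_t(x|\,\cdot\,)$, including the empty product. We say that $L\in\Lambda_t$ has a \emph{peak} at $z_0$ if $\varphi=-\log L$ satisfies
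\[
\varphi''(z_0)>0\qquad\text{and}\qquad \inf_{|z-z_0|>\delta}\varphi(z)>\varphi(z_0)\quad\text{for all }\delta>0 .
\]
We assume throughout:
\begin{enumerate}
\item[(A1)] Each function $f_t(x|\,\cdot\,)$ is positive, bounded and analytic.
\item[(A2)] The peaks of elements of $\Lambda_t$ are dense in $U_t$.
\item[(A3)] Each $p_I(\,\cdot\,|\mathbf{x})$ is positive and analytic, and for $I\subset J$ it equals the integral of $p_J(\,\cdot\,|\mathbf{x})$ over $U_{J\setminus I}$ at every point.
\end{enumerate}
Condition (A2) says that well-behaved maximum likelihood estimates occur densely. Both (A1) and (A2) hold for Bernoulli, Poisson, exponential, normal and Student observations. They imply (A3) if, for instance, the prior is a nonsingular Gaussian process, because Gaussian convolutions of bounded functions are analytic. We often use that a product of nonzero analytic functions on a connected open set is nonzero.

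\section{Marginalization of Posteriors}
\label{sec:marginal}

A function $H=\log p_J(\,\cdot\,|\mathbf{x})+\text{const}$ will be called a \emph{potential} on $J$. When a site $s\in J$ is singled out, we write $H(z,y)$ with $z=\theta_s$ and $y=\theta_{J\setminus s}$. For every $L\in\Lambda_s$, the function
\begin{equation}
\label{eq:F}
F_L(y):=\log\int e^{H(z,y)}L(z)\,dz
\end{equation}
is a potential on $J\setminus\{s\}$. All our arguments rest on this operation.

\subsection{Interactions and Graphs}

For $A\subset J$, write $\partial_A=\prod_{j\in A}\partial_j$, where $\partial_j=\partial/\partial\theta_j$.

\begin{definition}[Interactions]
A nonempty set $A$ \emph{interacts} in $H$ if $\partial_AH\not\equiv0$. The edges of the \emph{graph} of $H$ are the interacting pairs. The model has \emph{order at most $k$} if no set of more than $k$ sites interacts in any potential. It has \emph{bounded interactions} if this holds for some $k$.
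\end{definition}

The condition $\partial_AH\equiv0$ is equivalent to the vanishing of all mixed finite differences over $A$, so it is preserved under pointwise limits. By M\"obius inversion at a base point, $H$ is a sum of functions of $\theta_A$ over the interacting sets $A$. These sets are cliques of the graph. Hence the definition agrees with the description in the introduction.

For a set $C$ of vertices of a graph $G$, let $\partial C$ be the set of vertices outside $C$ with a neighbor in $C$. Let $G_J$ be the graph of the prior marginal on $J$.

\begin{definition}[Branching]
Put $\br(G):=\max\{|\partial C| : C\text{ connected}\}$. The \emph{branching number} of the prior is $\beta:=\sup_J\br(G_J)$. The prior is \emph{irreducible} if $|T|\ge2$ and $T$ cannot be divided into two nonempty parts with independent parameters.
\end{definition}

A connected graph has $\br(G)\le2$ exactly if it is a path or a cycle. In general, a bound on $\br(G)$ bounds the number of leaves of each spanning tree, so that $G$ is a subdivision of a graph of bounded size; see \cite{KW}. The connected marginals of a prior with $\beta<\infty$ thus consist of boundedly many Markov chains joined at their ends.

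Let $G/s$ be the graph obtained from $G$ by joining all neighbors of $s$ to each other and deleting $s$. It is connected if $G$ is.

\begin{lemma}
\label{lem:graphs}
\begin{enumerate}
\item If $H$ has graph $G$, the graph of $F_L$ is contained in $G/s$. Moreover, $\br(G)-1\le\br(G/s)\le\br(G)$.
\item $T$ has a partition into independent classes, each of which is a single site or irreducible.
\item If the prior is irreducible and $m\le\beta$ is finite, each $I$ is contained in some $J$ such that $G_J$ is connected and $\br(G_J)\ge m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For fixed $z^*$, the function $H(z,y)-H(z^*,y)$ depends only on $s$ and its neighbors. Hence $F_L(y)-H(z^*,y)$ depends only on the neighbors. If $C$ is connected in $G/s$, then $C$ or $C\cup\{s\}$ is connected in $G$ and has the same boundary. If $C\ne\{s\}$ is connected in $G$, then $C\setminus\{s\}$ is connected in $G/s$ and its boundary contains $\partial C\setminus\{s\}$. If $C=\{s\}$, replace it by one neighbor of $s$.

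(2) The components of $G_J$ form the finest partition of $J$ into independent blocks. Sites connected in $G_J$ therefore remain connected when $J$ grows. Being connected in some $G_J$ is thus an equivalence relation, and its classes are as claimed.

(3) By (1), $\br(G_J)$ increases with $J$, so we may enlarge $I$ until $\br(G_I)\ge m$. Choose a finite set in whose graph all sites of $I$ are connected, and let $J$ be the component containing them.
\end{proof}

\subsection{Creation of Interactions}

Marginalization of a single density need not create the edges of $G/s$, since cancellations can occur. They disappear if the site is first observed many times. Suppose that $L=e^{-\varphi}$ has a peak at $z_0$. By Lemma~\ref{lem:laplace} in Appendix~\ref{app:laplace},
\begin{equation}
\label{eq:first}
F_{L^n}(y)=\text{const}_n+H(z_0,y)+\frac1n\Bigl(\frac{H_z^2+H_{zz}}{2\varphi''}-\frac{\varphi'''H_z}{2\varphi''^2}\Bigr)(z_0,y)+o(1/n)
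\end{equation}
for each $y$, where subscripts $z$ denote derivatives.

\begin{lemma}
\label{lem:create}
Let $H$ be a potential with graph $G$. For all peaks $z_0$ outside a discrete set, and for all sufficiently large $n$, the following hold.
\begin{enumerate}
\item Every $A\subset J\setminus\{s\}$ with $\partial_AH\not\equiv0$ or $\partial_A(H_z^2)\not\equiv0$ interacts in $F_{L^n}$.
\item The graph of $F_{L^n}$ is $G/s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Exclude those $z_0$ at which one of the finitely many nonzero functions $\partial_AH$, $\partial_A(H_z^2)$ vanishes for all $y$. If $\partial_AH\not\equiv0$, some mixed difference of \eqref{eq:first} over $A$ has a nonzero limit. If $\partial_AH\equiv0$, mixed differences over $A$ annihilate $H$, $H_z$ and $H_{zz}$. One of them does not annihilate $H_z^2$, and is asymptotic to a nonzero multiple of $1/n$. This proves (1). If $i,j$ are nonadjacent neighbors of $s$, then $\partial_i\partial_j(H_z^2)=2(\partial_iH_z)(\partial_jH_z)\not\equiv0$. Together with Lemma~\ref{lem:graphs}, this gives (2).
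\end{proof}

\subsection{Gaussian Coordinates}

\begin{definition}[Gaussian regression model]
A \emph{Gaussian coordinate} at site $t$ is an analytic diffeomorphism $\zeta_t:U_t\to\R$ for which the likelihood has the form
\begin{equation}
\label{eq:gausslik}
f_t(x|\theta)=h_t(x)\exp\bigl(A_t(x)\zeta_t(\theta)-B_t(x)\zeta_t(\theta)^2\bigr).
\end{equation}
The model is a \emph{Gaussian regression model} if each site has a Gaussian coordinate and $(\zeta_t(\Theta_t))_{t\in T}$ is a Gaussian process.
\end{definition}

Besides normal noise, \eqref{eq:gausslik} includes experiments with the same likelihood functions, such as a sequentially stopped Brownian motion with drift $\zeta_t(\theta)$.

A Gaussian coordinate $\zeta$ is unique up to affine maps. Indeed, the log-likelihoods and the constants span a space of dimension at least three (Appendix~\ref{app:pencil}), which must equal $\operatorname{span}(1,\zeta,\zeta^2)$. An element of this space has its square in the space only if it is affine in $\zeta$.

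We call $H$ \emph{quadratic at $s$} if $s$ has a Gaussian coordinate $\zeta$ and
\begin{equation}
\label{eq:quadratic}
H(z,y)-\log|\zeta'(z)|=-\tfrac12a(y)\zeta(z)^2+b(y)\zeta(z)+c(y).
\end{equation}
We call $H$ \emph{Gaussian} if all its sites have Gaussian coordinates and these are jointly normal under the density proportional to $e^H$.

\begin{lemma}
\label{lem:joint}
If a potential is quadratic at every site, each time with a constant coefficient $a$, then it is Gaussian.
\end{lemma}

\begin{proof}
In Gaussian coordinates, the log-density is $-\frac12\sum_sa_s\zeta_s^2$ plus a polynomial which is affine in each variable. Suppose this polynomial has degree at least three. Its leading homogeneous part is nonzero and averages to zero over sign changes of the variables. It is therefore positive on an open cone, which contradicts integrability.
\end{proof}

\section{Bounded Interactions}
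\label{sec:bounded}

This section proves the main result.

\begin{theorem}[Models with bounded interactions]
\label{thm:bounded}
For each $k\ge2$ there is a finite number $\beta_k$, depending only on $k$, with the following property. If the prior is irreducible and the model has order at most $k$, then it is a Gaussian regression model or $\beta<\beta_k$.

Conversely, a Gaussian regression model has order at most $2$, and a model with $\beta<\infty$ has order at most $\beta+1$, whatever its likelihood.
\end{theorem}

The proof has three parts. Among many neighbors of a site, we first find a large set which acts on it additively. Such a set forces the site to be Gaussian. Finally, Gaussianity spreads through the graph. Until the end of the proof of Proposition~\ref{prop:finite}, the model has order at most $k$, where $k\ge2$.

\subsection{Sites with Many Neighbors}

\begin{lemma}
\label{lem:ramsey}
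There is a number $N(k)$ such that, if $s$ has at least $N(k)$ neighbors in a potential $H$, then some set $B$ of $4k$ neighbors satisfies $\partial_s\partial_i\partial_jH\equiv0$ for all distinct $i,j\in B$.
\end{lemma}

\begin{proof}
Consider triples $(H,s,B)$ consisting of a potential, a site, and a set of at least $4k$ other sites. Say the triple has \emph{level} $d\ge1$ if $\{s\}\cup A$ interacts for all $A\subset B$ with $|A|=d$. A level cannot exceed $k-1$.

Given a triple of level $d$, choose a point $\theta^*$ at which $\partial_AH\ne0$ for all interacting $A$. Color each $A\subset B$ of size at most $k$ by the sign, in $\{-,0,+\}$, of $\partial_AH_z(\theta^*)$. By Ramsey's theorem, for each $m>4k$ there is a number $R(m)\ge m$, depending only on $m$ and $k$, with this property: if $|B|\ge R(m)$, then on some $B'\subset B$ of size $m$ the color depends only on $|A|$. Let $d'\ge d$ be the largest size with a nonzero color. Then $d'\le k-1$, and $\partial_AH_z\equiv0$ for all $A\subset B'$ with $|A|>d'$. For $E\subset B'$ with $|E|=2d'$, the product rule gives
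\[
\partial_E(H_z^2)(\theta^*)=\sum_{A\subset E,\ |A|=d'}\partial_AH_z(\theta^*)\,\partial_{E\setminus A}H_z(\theta^*)>0 .
\]
By Lemma~\ref{lem:create}, all these sets $E$ interact in a suitable potential $F$. For any $s'\in B'$, the triple $(F,s',B'\setminus\{s'\})$ hence has level $2d'-1$.

Put $m_0=4k$, $m_{i+1}=R(m_i+1)$ and $N(k)=m_k$. Starting from the neighbors of $s$, which give a triple of level one, we can carry out the step above $k$ times. If the first step had $d'\ge2$, every step would raise the level, which is impossible. So the first step has $d'=1$, and any $4k$ elements of its set $B'$ will do.
\end{proof}

The next proof uses the theorem of Marcinkiewicz \cite{Marcinkiewicz} in the following form: a real random variable whose cumulant generating function is finite and polynomial near the origin is normal or constant.

\begin{lemma}
\label{lem:site}
If $s$ has at least $N(k)$ neighbors in a potential $H$, then $H$ is quadratic at $s$.
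\end{lemma}

\begin{proof}
Take $B$ from Lemma~\ref{lem:ramsey}, and put $a_j=\partial_jH_z\not\equiv0$ for $j\in B$.

\emph{Step 1: Polynomial identities.} Let $\zeta,\psi,w,v$ be as in Lemma~\ref{lem:pencil}. Fix $y$ in the dense set where no $a_j(\,\cdot\,,y)$ vanishes identically, and regard $q_j=a_j(\,\cdot\,,y)/\zeta'$ as a function of $w$. Let $A\subset B$ have size $r\ge k+1$. Since $\partial_AF_L\equiv0$ for all $L$, the operator $\partial_A$ annihilates each Laplace coefficient $c_m[H(\,\cdot\,,y);\varphi]$ of Lemma~\ref{lem:laplace}. The coefficient $c_{r-1}$ is a polynomial in $H_z,H_{zz},\dots$, and these are additive in the variables indexed by $B$. Hence $\partial_Ac_{r-1}$ is the $r$th derivative of that polynomial in the directions $g_j=\partial_jH(\,\cdot\,,y)$, $j\in A$. By \eqref{eq:tree} and continuity in $w$,
\begin{equation}
\label{eq:poly}
v\prod_{j\in A}q_j\quad\text{is a nonzero polynomial in $w$ of degree at most }|A|-3 .
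\end{equation}

\emph{Step 2: Counting zeros.} Quotients of the polynomials \eqref{eq:poly} show that all $q_j$, and then $v$, are rational. For $p\in\C$, let $o_p$ be the order of vanishing at $p$, negative at poles. Put $o_\infty(q_j)=1-\deg q_j$ and $o_\infty(v)=-3-\deg v$, where the degree is that of the numerator minus that of the denominator. With $p$ ranging over $\C\cup\{\infty\}$,
\begin{equation}
\label{eq:orders}
\sum_po_p(q_j)=1,\qquad\sum_po_p(v)=-3,\qquad o_p(v)+\sum_{j\in A}o_p(q_j)\ge0\quad\text{if }|A|\ge k+1 .
\end{equation}
Fix $A_0\subset B$ of size $k+1$, and let $e_p\ge0$ be the last expression for $A=A_0$. Then $\sum_pe_p=k-2$. Adjoining to $A_0$ all other indices with $o_p(q_j)<0$ shows that there are at most $e_p$ of them. Therefore at least $4k-(k+1)-(k-2)=2k+1$ indices $j$ have no negative order anywhere. Each of them has order one at a single point $p_j$ and order zero elsewhere.

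Choose $p$ with $o_p(v)<0$. By \eqref{eq:orders}, at most $k$ of these indices satisfy $p_j\ne p$. So $k+1$ of them share the point $p$, and their functions $q_j$ are proportional. For this set $A$ of $k+1$ indices, the analytic function
\[
D_A(z,y):=\sum_{i,j\in A}(a_i\partial_za_j-a_j\partial_za_i)^2
\]
vanishes for all $z$ at the chosen $y$. The product of the functions $D_A$ over all $A\subset B$ of size $k+1$ thus vanishes on a dense set. Hence $D_A\equiv0$ for one fixed $A$.

\emph{Step 3: Normality.} Fix the variables outside $A\cup\{s\}$ so that no $a_j$, $j\in A$, vanishes identically in the remaining ones. Such values are dense. Now $a_j$ depends only on $(z,y_j)$, and $D_A\equiv0$ makes all functions $a_j(\,\cdot\,,y_j)$ multiples of a single one. Integration gives
\begin{equation}
\label{eq:rankone}
H=h(z)+\xi(z)\sum_{j\in A}\alpha_j(y_j)+H_0(y_A),
\end{equation}
with $\xi$ and all $\alpha_j$ analytic and nonconstant. Since $|A|=k+1$, we have $\partial_AH_0=\partial_AH=0$. For $L\in\Lambda_s$, put $K_L(u)=\log\int e^{h+u\xi}L\,dz$. Choose $y_A$ with all $\alpha_j'(y_j)\ne0$, and let $u_0=\sum_j\alpha_j(y_j)$. Then $K_L$ is finite near $u_0$, and near this $y_A$,
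\[
0=\partial_AF_L=K_L^{(k+1)}\Bigl(\sum_{j\in A}\alpha_j\Bigr)\prod_{j\in A}\alpha_j' .
\]
By Marcinkiewicz's theorem, $\xi(Z)$ is nondegenerate normal whenever $Z$ has density proportional to $e^{h+u_0\xi}L$.

If $\xi'(z_1)=0$, then $|\xi(Z)-\xi(z_1)|<\eps$ would have probability at least a constant times $\sqrt\eps$, which is impossible for a normal variable. So $\xi$ is a diffeomorphism onto an interval, and normality forces this interval to be $\R$. It follows that $h+\log L-\log|\xi'|$ is a quadratic polynomial in $\xi$ for every $L$. Comparing $L=1$ with $L=f_s(x|\,\cdot\,)$ shows that $\xi$ is a Gaussian coordinate. By \eqref{eq:rankone}, $H$ has the form \eqref{eq:quadratic} for a dense set of $y$. The Gaussian coordinate is unique up to affine maps, so continuity extends this to all $y$.
\end{proof}

\subsection{Propagation Through the Graph}

\begin{proposition}
\label{prop:finite}
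A potential whose graph $G$ is connected and satisfies $\br(G)\ge N(k)+2$ is Gaussian.
\end{proposition}

\begin{proof}
We first show that a potential $H$ on $J$ with a connected graph and $\br(G)\ge N(k)+1$ is quadratic at every site $t$. Let $C$ be connected with $|\partial C|\ge N(k)+1$. A shortest path from $t$ to $C$ contains at most one vertex of $\partial C$. Let $B$ consist of the other vertices of $\partial C$, and put $E=J\setminus(B\cup\{t\})$. Then $|B|\ge N(k)$, and $t$ is joined to each vertex of $B$ by a path with interior in $E$.

We prove by induction on $|E|$ that these two properties make $H$ quadratic at $t$. For $E=\emptyset$, this is Lemma~\ref{lem:site}. Otherwise choose $s\in E$. Both properties pass to $G/s$. By Lemma~\ref{lem:create} and induction, $F_{L^n}$ is quadratic at $t$ for a dense set of peaks $z_0\in U_s$ and all large $n$. By \eqref{eq:first}, so is $H(z_0,\,\cdot\,)$, and by continuity so is $H$.

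Now let $\br(G)\ge N(k)+2$ and $s\in J$. Choose $L\in\Lambda_s$ such that $F_L$ has graph $G/s$. By Lemma~\ref{lem:graphs}, the first part applies to both $H$ and $F_L$. Pass to Gaussian coordinates at all sites. Both log-densities are then quadratic in each variable separately, and hence polynomials. Write $H+\log L=-\frac12a\zeta_s^2+b\zeta_s+c$, where $a,b,c$ are polynomials in the other variables. Integrability gives $a>0$, and
\[
F_L=c+\frac{b^2}{2a}-\frac12\log a+\text{const}.
\]
So $\log a$ is rational. On a line along which $a$ is not constant, $\log a$ would grow logarithmically, which no rational function does. Thus $a$ is constant. It differs by a constant from the corresponding coefficient of $H$, and Lemma~\ref{lem:joint} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Put $\beta_k=N(k)+2$. If $\beta\ge\beta_k$, Lemma~\ref{lem:graphs} and Proposition~\ref{prop:finite} show that every finite set of sites lies in a set on which the prior is Gaussian. By uniqueness of Gaussian coordinates, the model is a Gaussian regression model.

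Conversely, the posteriors of such a model are Gaussian in the coordinates $\zeta_t$, so it has order at most two. Suppose $\beta<\infty$, and let $J$ contain $I$ and all observed sites. The likelihood adds only one-site terms, so $p_J(\,\cdot\,|\mathbf{x})$ factorizes over the cliques of $G_J$. These have at most $\beta+1$ elements. Integrating out a component $C$ of the graph induced on $J\setminus I$ produces a function of the at most $\beta$ variables in $\partial C$.
\end{proof}

\section{Conjugacy}
\label{sec:conjugacy}

Closure under sampling is no restriction unless the size of the family is limited, since the family of all priors has this property. We limit it by requiring exponential family marginals, the feature shared by the examples in \cite{Orbanz:2010}.

\begin{definition}[Conjugate model]
\label{def:conjugate}
The model is \emph{conjugate} if, for each $I$, the functions $\log p_I(\,\cdot\,|\mathbf{x})$ span a finite-dimensional space as $\mathbf{x}$ ranges over all data sets.
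\end{definition}

Equivalently, all posterior marginals on $I$ belong to one finite-dimensional exponential family. Its carrier and statistics are arbitrary, and its dimension may grow with $I$ at any rate. We do not require posterior updates to commute with projections: data outside $I$ may affect the marginal on $I$.

\begin{theorem}[Conjugate models]
\label{thm:conjugate}
A model with an irreducible prior is conjugate if and only if it is a Gaussian regression model. A general model is conjugate if and only if each of its independent classes is either a Gaussian regression model or a single site with an exponential family likelihood.
\end{theorem}

The theorem follows from a statement about one site.

\begin{proposition}[Proof: App.~\ref{app:proof}]
\label{prop:local}
Let a likelihood on an interval $U$ satisfy (A1) and (A2). Let $Y\subset\R^d$ be open and connected, and let $H$ be analytic on $U\times Y$, with $e^{H(\cdot,y)}$ integrable for each $y$. Suppose the functions $F_L$ of \eqref{eq:F} lie in a finite-dimensional space of analytic functions. Then either $H_z$ does not depend on $y$, or the likelihood has a Gaussian coordinate and \eqref{eq:quadratic} holds with constant $a$.
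\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:conjugate}]
Let the model be conjugate and irreducible. Every finite set lies in some $J$ with $|J|\ge2$ and $G_J$ connected. Each $s\in J$ then has a neighbor, so the second alternative of Proposition~\ref{prop:local} holds at $s$. By Lemma~\ref{lem:joint}, the prior on $J$ is Gaussian. Conversely, the potentials on $I$ of a Gaussian regression model are sums of $\sum_{t\in I}\log|\zeta_t'|$ and a quadratic polynomial in the $\zeta_t$.

In general, posteriors factorize over the independent classes. A class consisting of one site is conjugate exactly if its log-likelihoods span a finite-dimensional space.
\end{proof}

Theorems~\ref{thm:bounded} and \ref{thm:conjugate} together settle the relation between the two properties.

\begin{corollary}
\label{cor:equivalence}
Every conjugate model has order at most two. For an irreducible prior with $\beta=\infty$, the following are equivalent: the model has bounded interactions; it is conjugate; it is a Gaussian regression model. The irreducible models which have bounded interactions but are not conjugate are exactly the non-Gaussian ones with $\beta<\infty$.
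\end{corollary}

Measurements which involve several sites at once do not enlarge the list.

\begin{corollary}[General censored observations]
\label{cor:censored}
Admit, in addition, observations at finite sets $I$ with positive, bounded, analytic likelihoods $f_I(x|\theta_I)$, and assume (A3) for the enlarged model. Let the prior be irreducible. Suppose the model is conjugate, or has bounded interactions and $\beta=\infty$. Then the prior is Gaussian in coordinates $\zeta_t$, and each $\log f_I(x|\,\cdot\,)$ is a polynomial of degree at most two in $(\zeta_t)_{t\in I}$.
\end{corollary}

\begin{proof}
The theorems apply to the one-site observations and give the first claim. Choose $J\supset I$ with $|J|\ge2$ and $G_J$ connected; in the second case, also require $\br(G_J)\ge\beta_k$. Let $H$ be the prior potential on $J$. Each edge of $G_J$ is missing from the graph of $H+n\log f_I(x|\,\cdot\,)$ for at most one $n$. For large $n$, this potential therefore retains all edges. It is Gaussian by Proposition~\ref{prop:finite}, or by Proposition~\ref{prop:local} and Lemma~\ref{lem:joint}. Subtracting $H$ proves the second claim.
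\end{proof}

\section{Examples}
\label{sec:examples}

A bounded function of the form \eqref{eq:gausslik} is constant or tends to zero at both ends of $U_t$. Hence a site has no Gaussian coordinate if a single one of its likelihood functions is strictly monotone. This is the case for a Bernoulli success and for a Poisson count of zero.

\subsection{Dirichlet Process Priors}

Let $\mathcal{Q}$ be an algebra of sets with at least three disjoint nonempty members, and let $P$ be a random, finitely additive probability on $\mathcal{Q}$. In this subsection, $I$ and $J$ denote finite partitions into at least two nonempty sets of $\mathcal{Q}$, and $P_I=(P(A))_{A\in I}$. Data on $J$ are multinomial counts with probabilities $P_J$. Let $\mathcal{M}_I$ consist of the prior law of $P_I$ and its posteriors given data on any refinement of $I$. In place of (A3), assume that these laws have positive analytic densities on the open simplex, and that marginalization holds at every point.

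\begin{theorem}
\label{thm:dirichlet}
Each $\mathcal{M}_I$ is contained in a finite-dimensional exponential family if and only if $P$ is a Dirichlet process, that is, $P_I$ is Dirichlet with parameters $(\alpha(A))_{A\in I}$ for some finitely additive $\alpha$ and all $I$.
\end{theorem}

\begin{proof}
For a Dirichlet process, $\mathcal{M}_I$ consists of Dirichlet laws. Conversely, let $J$ arise from $I$ by splitting a cell $A$ into $A'$ and $A''$. Let $H$ be the prior log-density of $z=P(A')/P(A)$ and $y=P_I$. Given $i$ observations in $A'$, $j$ in $A''$ and none elsewhere, the posterior log-density of $y$ is
\[
(i+j)\log y_A+F_L(y)+\text{const},\qquad L(z)=z^i(1-z)^j .
\]
The functions $F_L$ thus span a finite-dimensional space. The Bernoulli likelihood has no Gaussian coordinate, so Proposition~\ref{prop:local} shows that $P(A')/P(A)$ is independent of $P_I$.

We now apply the theorem of Darroch and Ratcliff \cite{DR}. It states that a vector $(Z_0,\dots,Z_m)$, $m\ge2$, with a positive continuous density on the open simplex is Dirichlet if $Z_i/(Z_0+Z_i)$ is independent of $(Z_j)_{j\ne0,i}$ for each $i\ge1$. Hence $P_J$ is Dirichlet whenever $|J|\ge3$, and by aggregation also for $|J|=2$. The parameter of a cell $A$ is determined by the beta law of $P(A)$, so it does not depend on $J$. Aggregation shows that it is additive.
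\end{proof}

\subsection{Regression Models}

\begin{example}[Binary responses and counts]
Let all observations be Bernoulli or Poisson. By Theorem~\ref{thm:conjugate}, the model is conjugate only if the $\Theta_t$ are independent. By Theorem~\ref{thm:bounded}, applied to each class, interactions are bounded if and only if $\beta<\infty$. No choice of prior with $\beta=\infty$, Gaussian or not, avoids interactions of arbitrarily high order.
\end{example}

\begin{example}[Finite branching]
\label{ex:finite}
The graphs of an Ornstein--Uhlenbeck prior are paths. With probit observations, all posterior marginals are again Markov chains. The model has order two, but is not conjugate.

Next, take a Gaussian prior whose graph is a star with $k+1$ leaves, with normal observations at the center and probit observations at the leaves. A posterior marginal is pairwise if it contains the center or all leaves, and otherwise it has at most $k$ sites. This non-Gaussian model has order at most $k$ and $\beta=k+1$. Hence $\beta_k\ge k+2$.
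\end{example}

\begin{example}[The prior alone does not suffice]
Let $\Theta_0$ be uniform on $(0,2\pi)$. Given $\Theta_0=z$, let $\Theta_1,\Theta_2,\dots$ be independent, with densities $\frac12+\frac14y\cos(2^iz)$ on $(-1,1)$. Marginals containing site $0$ are pairwise and their graphs are stars, so $\beta=\infty$. The other marginals are uniform, because no signed sum of distinct powers of two vanishes. The process is not Gaussian in any coordinates: $\Theta_1$ and $\Theta_2$ both depend on $\Theta_0$, yet they are independent both with and without conditioning on it. Theorem~\ref{thm:bounded} would therefore be false if the bound were imposed on the prior only.
\end{example}

\section{Discussion}

\subsection{Implications for Model Construction}

For real-valued parameters observed through regular likelihoods, the list of conjugate models is complete: they are products of independent sites and Gaussian regression models. A dependent model for other data must give up one of our requirements. It can let the dimension of the posterior grow, as skew-normal priors do. It can use families which are not exponential, such as finite mixtures of conjugate priors. Or it can tie the prior to a fixed observation scheme, as finite-dimensional filters do.

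\subsection{Scope and Open Questions}

The proposal in \cite{Orbanz:2010} is informal, and our theorems concern the formalization given here. They do not cover vector-valued or discrete parameters at a site, and the proofs use analyticity throughout. For vector-valued parameters the classification must be longer, since Gaussian and Markov components can be placed side by side. The constant $\beta_k$ comes from repeated use of Ramsey's theorem and is very large. We do not know whether the lower bound $k+2$ of Example~\ref{ex:finite} is the true value.

\appendix

\section{Laplace Expansions}
\label{app:laplace}

This appendix concerns a single site, whose index is omitted.

\subsection{The Coefficients}

\begin{lemma}
\label{lem:laplace}
Let $e^{-\varphi}$ have a peak at $z_0$, and let $h$ be analytic with $e^h$ integrable. As $n\to\infty$,
\begin{equation}
\label{eq:laplace}
\log\int e^{h-n\varphi}dz\;\sim\;-n\varphi(z_0)+\frac12\log\frac{2\pi}{n\varphi''(z_0)}+\sum_{m\ge0}n^{-m}c_m[h;\varphi].
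\end{equation}
With all derivatives evaluated at $z_0$, we have $c_0=h(z_0)$ and
\begin{equation}
\label{eq:c1}
c_1=\frac{h'^2+h''}{2\varphi''}-\frac{h'\varphi'''}{2\varphi''^2}-\frac{\varphi''''}{8\varphi''^2}+\frac{5\varphi'''^2}{24\varphi''^3}.
\end{equation}
For $m\ge1$, $c_m$ is a universal polynomial in $1/\varphi''$ and finitely many derivatives of $\varphi$ and $h$ of positive order, and $c_m[h;\kappa\varphi]=\kappa^{-m}c_m[h;\varphi]$. Its degree in $h$ is at most $m+1$. For $r\ge2$ and analytic $g_1,\dots,g_r$,
\begin{equation}
\label{eq:residue}
\partial_{\lambda_1}\cdots\partial_{\lambda_r}\,c_{r-1}\Bigl[h+\sum_j\lambda_jg_j;\varphi\Bigr]=(r-2)!\,\Res_{z_0}\frac{g_1'\cdots g_r'}{\varphi'^{\,r-1}} .
\end{equation}
\end{lemma}

\begin{proof}
Except for the degree bound and \eqref{eq:residue}, this is Laplace's method \cite[Ch.~3]{Olver}. The remaining claims are local, so we integrate over a small compact interval around $z_0$. The expansion is then uniform in smooth parameters and can be differentiated in them, by the Morse lemma with parameters.

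For small $u\in\R^r$, let $M(u)=\max_z(u\cdot g-\varphi)$, attained at $z(u)$. Then
\[
\log\int e^{h+n(u\cdot g-\varphi)}dz=nM(u)-\tfrac12\log n+O(1),
\]
where the remainder and each of its $u$-derivatives are bounded. Put $u=\lambda/n$. The mixed $r$th derivative in $\lambda$ at zero is $n^{1-r}\partial_1\cdots\partial_rM(0)+O(n^{-r})$. Comparison with \eqref{eq:laplace} shows that the $r$th derivative of $c_m$ vanishes for $m<r-1$, and equals $\partial_1\cdots\partial_rM(0)$ for $m=r-1$, for every $h$. On a small circle around $z_0$, the argument principle and integration by parts give
\[
\partial_1M(u)=g_1(z(u))=g_1(z_0)-\frac1{2\pi i}\oint g_1'\log\Bigl(1-\frac{u\cdot g'}{\varphi'}\Bigr)dz .
\]
Differentiation in $u_2,\dots,u_r$ at zero yields \eqref{eq:residue}.
\end{proof}

\subsection{Moving the Peak}
\label{app:pencil}

Choose $e^{-\varphi_2}\in\Lambda$ with a peak. The critical points of $\varphi_2$ are isolated, so by (A2) some $e^{-\varphi_1}\in\Lambda$ has a peak $z_1$ with $\varphi_2'(z_1)\ne0$. The functions $1,\varphi_1,\varphi_2$ are then linearly independent. Put $\mathcal{P}=\operatorname{span}(\varphi_1,\varphi_2)$.

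\begin{lemma}
\label{lem:pencil}
Every nonzero $\zeta\in\mathcal{P}$ can be completed to a basis $(\zeta,\psi)$ of $\mathcal{P}$ with the following properties. On some open interval $Z\subset U$, both $\zeta$ and $w=\psi'/\zeta'$ have nonvanishing derivative. For a dense set of $z_0\in Z$, the function $\psi-w(z_0)\zeta$ is a positive multiple of $-\log L$ for some $L\in\Lambda$ with a peak at $z_0$.

Use $w$ as a coordinate on $Z$, and put $v=d\zeta/dw$ and $q_j=g_j'/\zeta'$. Then $v>0$, and for $\varphi=\psi-w(z_0)\zeta$ the expression \eqref{eq:residue} equals
\begin{equation}
\label{eq:tree}
\Bigl(\frac{d}{dw}\Bigr)^{r-2}\bigl(v\,q_1\cdots q_r\bigr)\qquad\text{at }w=w(z_0).
\end{equation}
\end{lemma}

\begin{proof}
Since $\varphi_2$ is bounded below, $\varphi_1+\lambda\varphi_2$ has a nondegenerate, well-separated minimum $z(\lambda)$ for small $\lambda>0$. The map $z(\lambda)$ is analytic, and $z'(0)=-\varphi_2'(z_1)/\varphi_1''(z_1)\ne0$. For rational $\lambda$, a positive multiple of $\varphi_1+\lambda\varphi_2$ lies in $-\log\Lambda$.

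Complete $\zeta$ to a basis and write $\varphi_1+\lambda\varphi_2=\kappa(\lambda)(\psi-\omega(\lambda)\zeta)$, where $\omega$ is a nonconstant M\"obius function. Restrict $\lambda$ to an interval on which $\kappa$, $z'$ and $\zeta'(z(\lambda))$ do not vanish, and choose the sign of $\psi$ so that $\kappa>0$. Then $w(z(\lambda))=\omega(\lambda)$, which proves the first part.

Finally, $\varphi'=\zeta'\cdot(w-w(z_0))$, so $\varphi''(z_0)=\zeta'^2/v$ and $v>0$. The differential in \eqref{eq:residue} becomes $v\,q_1\cdots q_r\,(w-w(z_0))^{1-r}dw$, which gives \eqref{eq:tree}.
\end{proof}

Additive constants in $\zeta$ and $\psi$ affect none of these statements, and we change them freely.

\section{Proof of Proposition \ref{prop:local}}
\label{app:proof}

Assume that $H_z$ depends on $y$. Let $\V$ be a finite-dimensional space of analytic functions on $Y$ containing the constants and all $F_L$. It is closed under pointwise limits. Hence each Laplace coefficient $c_m[H(\,\cdot\,,y);\varphi]$ lies in $\V$ as a function of $y$. By continuity, this holds for all $\varphi=\psi-w\zeta$ in Lemma~\ref{lem:pencil}. The case $m=0$ and (A2) show that $H(z,\,\cdot\,)\in\V$ for all $z$. After subtracting $H(z^*,y)$, we may assume $H(z^*,\,\cdot\,)=0$ for some $z^*$.

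The idea is to send $y$ to infinity algebraically. The coefficients $c_m$ are polynomials of increasing degree in $H$, but they must all grow at a bounded rate because they lie in $\V$.

Let $\mathbb{K}$ be the field of complex Puiseux series $\sum_{\alpha\le\alpha_0}a_\alpha\tau^\alpha$, in which the exponents of each series are rational with a common denominator. It is algebraically closed. Write $\deg_\tau$ for the leading exponent. The complex algebra $\mathcal{A}$ generated by $\V$ is a finitely generated integral domain. A nonconstant $f\in\V$ is transcendental over $\C$, so $\mathcal{A}\otimes_{\C[f]}\C(f)$ is a nonzero, finitely generated algebra over $\C(f)$. By the Nullstellensatz,
\begin{equation}
\label{eq:place}
\text{there is a $\C$-algebra homomorphism }\iota:\mathcal{A}\to\mathbb{K}\text{ with }\iota f=\tau .
\end{equation}
For any homomorphism $\iota$, the series in $\iota\V$ have a common denominator, and their degrees are bounded by a constant $C\ge0$. Expansion in a basis of $\V$ turns $\iota H$ into a Puiseux series whose coefficients are analytic functions of $z$. Since $c_m$ is a polynomial, $c_m[\iota H]=\iota c_m[H]$, and therefore
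\begin{equation}
\label{eq:bound}
\deg_\tau c_m[\iota H;\psi-w\zeta]\le C\qquad\text{for all }m\text{ and }w .
\end{equation}

\emph{Step 1: The leading term is a log-likelihood direction.} By \eqref{eq:place}, choose $\iota$ such that $\iota H$ has positive degree. After replacing $\tau$ by a power, $\iota H=\tau g+(\text{terms of lower degree})$. The complex-valued function $g$ is nonconstant, since $g\not\equiv0$ and $g(z^*)=0$. Put $q=g'/\zeta'$. By \eqref{eq:tree}, the coefficient of $\tau^r$ in $c_{r-1}[\iota H]$ is $(d/dw)^{r-2}(vq^r)/r!$. So \eqref{eq:bound} makes $vq^r$ a polynomial of degree at most $r-3$ for all large $r$.

It follows that $q$ and $v$ are rational, and, as $r\to\infty$, that $q$ is a polynomial of degree at most one. Suppose $q=\gamma(w-p)$ with $\gamma\ne0$. Then $\deg v\le-3$, so $v$ has a pole in $\C$, and the only possible one is $p$. As $v$ is real, so is $p$, and $g'=\gamma(\psi-p\zeta)'$. If instead $q$ is constant, $g'$ is a multiple of $\zeta'$. In both cases, $g$ is a complex multiple of an element of $\mathcal{P}$, up to an additive constant.

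Take that element as a new $\zeta$ in Lemma~\ref{lem:pencil}, and absorb the multiple into $\tau$. Then
\begin{equation}
\label{eq:split}
\iota H=\tau\zeta+\tilde H,\qquad\deg_\tau\tilde H\le e\quad\text{for some }0\le e<1 .
\end{equation}
The preceding argument, now with $q=1$, shows that the new $v$ is a polynomial.

\emph{Step 2: $v$ is constant.} Let $W=w\zeta-\psi$, as a function of $w$ on $Z$. Then $W'=\zeta$ and $W''=v$, so $W$ is a polynomial. Put $R_0[h]=h-\log|\zeta'|+\frac12\log v$, and $R_m[h]=c_m[h;\psi-w\zeta]$ for $m\ge1$. With $\eps=1/n$, the expansion \eqref{eq:laplace} is $\frac12\log(2\pi\eps)$ plus the formal series
\[
S[h](w,\eps)=W(w)/\eps+\sum_{m\ge0}\eps^mR_m[h](w).
\]
For real $t$, we have $S[h+t\zeta](w,\eps)=S[h](w+\eps t,\eps)$, because both sides expand the same local integral. At each power of $\eps$, this is a polynomial identity in $t$, $h$ and the derivatives of $h$. It therefore remains valid for $t=\tau$ and $h=\tilde H$.

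Write $R_m[\tilde H]=\sum_\alpha\tau^{\alpha+m}A_{\alpha,m}(w)$. The degree of $R_m[\tilde H]$ is at most $(m+1)e$. Since $e<1$, only finitely many $m$ occur for each $\alpha$. With $\delta=\eps\tau$,
\[
S[\iota H](w,\eps)=\tau\,\frac{W(w+\delta)}{\delta}+\sum_\alpha\tau^\alpha\sum_m\delta^mA_{\alpha,m}(w+\delta).
\]
By \eqref{eq:bound}, the monomial $\tau^\alpha\delta^M=\eps^M\tau^{\alpha+M}$ is absent from the left side when $\alpha+M>C$. The first term on the right contains only finitely many powers of $\delta$. Hence, for each $\alpha$ and $w$, the analytic function
\[
\sigma\mapsto\sum_m(\sigma-w)^mA_{\alpha,m}(\sigma)
\]
has a terminating Taylor series at $\sigma=w$, and is a polynomial. Finite differences in $w$ isolate the term with the largest $m$. By descending induction on $m$, all $A_{\alpha,m}$ are polynomials.

We now evaluate \eqref{eq:c1} with $\zeta$ as the variable of integration. The log-density is then $R_0-\frac12\log v$, and $d^2\psi/d\zeta^2=1/v$, $d/d\zeta=v^{-1}d/dw$. With primes denoting derivatives in $w$, substitution gives
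\begin{equation}
\label{eq:twoloop}
R_1=\frac{R_0'^2+R_0''}{2v}-\frac{R_0'v'}{2v^2}-\frac{v''}{8v^2}+\frac{5v'^2}{24v^3}.
\end{equation}
Apply this to $\tilde H$ and take the coefficient of $\tau^0$. The coefficients contributed by $R_1$, $R_0'^2$, $R_0''$ and $R_0'$ are polynomials, so the result is an identity of rational functions. Suppose $v$ has a complex zero of order $j\ge1$. The first two terms on the right have poles of order at most $j+1$ there. The sum of the last two has a pole of order exactly $j+2$, because
\[
-\frac{j(j-1)}8+\frac{5j^2}{24}=\frac{j(2j+3)}{24}\ne0 .
\]
The left side has no pole, a contradiction. So the polynomial $v$ has no zeros and is constant.

\emph{Step 3: $H$ is quadratic.} After multiplying $\psi$ by a positive constant and adding an affine function of $\zeta$, we have $\psi=\zeta^2/2$ and $w=\zeta$. The Laplace expansion is now that of a Gaussian convolution: $\Phi=\sum_m\eps^mR_m[H]$ satisfies $e^\Phi=\exp(\frac\eps2\partial_w^2)\,e^{R_0[H]}$. Thus the formal series $u=\Phi_w$ solves Burgers' equation
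\begin{equation}
\label{eq:burgers}
uu_w=u_\eps-\tfrac12u_{ww}.
\end{equation}
All its coefficients lie in $\V$. Let $\iota$ now be any homomorphism. Then $\iota u$ is a Puiseux series in $\tau$ whose coefficients are power series in $\eps$ over the analytic functions of $w$. These form an integral domain, so $\deg_\tau$ is additive on products. Derivatives in $w$ and $\eps$ do not increase it. Hence \eqref{eq:burgers} implies $\deg_\tau\iota u_w\le0$. By \eqref{eq:place}, no coefficient of $u_w$ depends on $y$.

Differentiating \eqref{eq:burgers} shows that $uu_{ww}=u_{w\eps}-u_w^2-\frac12u_{www}$ does not depend on $y$ either. Since $u$ does, $u_{ww}=0$. At $\eps=0$, we obtain on $Z\times Y$
\[
e^{H(z,y)}=\pm\zeta'(z)\exp\bigl(-\tfrac12a\zeta(z)^2+b(y)\zeta(z)+c(y)\bigr),
\]
with $a$ constant and $b$ nonconstant. By analytic continuation, this holds on $U\times Y$. In particular, $\zeta'$ has no zeros. The argument of this step also applies to $H+\log f(x|\,\cdot\,)$, with the same $\zeta$. Subtracting the two results shows that every log-likelihood is a polynomial of degree at most two in $\zeta$.

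\emph{Step 4: $\zeta(U)=\R$.} Otherwise we may assume, after a change of sign, that $\rho=\sup\zeta(U)$ is finite. Use $\zeta$ as the coordinate. By (A2), infinitely many peaks $\zeta_0$ lie closer to $\rho$ than to the other endpoint. Such a peak belongs to some $L\propto\exp(-\kappa(\zeta-\zeta_0)^2/2)$ with $\kappa>0$. For large $n$,
\[
F_{L^n}=Q_n+\log(1-\pi_n),\qquad Q_n\in\operatorname{span}(1,b,b^2,c).
\]
Here $\pi_n(y)$ is the mass outside $\zeta(U)$ of the normal law with precision $a+n\kappa$ and mean $(n\kappa\zeta_0+b(y))/(a+n\kappa)$. We have $\pi_n\to0$, and for fixed $y_0$, the normal tail estimate gives
\[
\frac{-\log(1-\pi_n(y))}{\pi_n(y_0)}\longrightarrow\exp\bigl((\rho-\zeta_0)(b(y)-b(y_0))\bigr).
\]
These limits lie in the finite-dimensional space $\V+\operatorname{span}(b,b^2,c)$. Since $b$ is continuous and nonconstant, they are linearly independent for distinct $\zeta_0$, a contradiction. So $\zeta$ is a Gaussian coordinate, and the proof is complete. \qed

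\end{document}
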